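# Minimum Nominal Gain of Full-Order Affine Barrier Filters for Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control barrier function safety filter with steep barrier slopes can destabilise a linear system. For one affine constraint whose relative degree equals the system order $n$, the stabilising designs of Lawan, Carrasco and Su use a nominal gain of order $\rho^n$ when the slopes are of order $\rho$. This paper determines how far that gain can be reduced among stabilising linear state feedbacks. Gain is measured by the nominal characteristic polynomial at a fixed positive point, which is a weighted $\ell_1$ norm up to an additive term bounded by a plant constant. For every order and all slopes, we find the exact infimum compatible with a strong common quadratic Lyapunov function. It has order $\rho^{n-1}$. If the loop must entrain to every periodic command, no other certificate can improve this value by more than a factor $2\mathrm e$. We also find the exact infimum for exponential regulation to every constant command, under any $C^1$ rounding of the filter with slope in $[0,1]$. For $n\ge3$ it has order $\rho^{n-2}$, and the designs that approach it also work with the unrounded filter. For a chain of $N$ masses, each of these requirements forces a gain of at least $4^N$ up to a polynomial factor, whatever the slopes.

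## I. Introduction

A safety filter based on a control barrier function (CBF) corrects a nominal input just enough to keep a constraint satisfied [1], [2]. Large barrier slopes are attractive because they let the state approach the constraint quickly. However, the filtered loop switches between two modes, and it can diverge although both are stable. Marchese *et al.* observed this in a flexible two-mass system, as discussed in [3, Sec. V].

For linear plants with an affine constraint, Mestres *et al.* [4] certify stability through a strong common quadratic Lyapunov function (SCQLF). Later work treats stability margins [5], linear gains that satisfy the barrier condition everywhere [6], and the global dynamics of planar systems [7]. Lawan *et al.* [3] study constraints of full relative degree. They prove that an SCQLF exists exactly when a ratio of two characteristic polynomials is strongly strictly positive real (SSPR). They also give a gain $K^\star$ that keeps the filter inactive, and an interval of admissible multiples of $K^\star$.

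These designs are expensive. As noted in [3, Sec. III-C], slopes of order $\rho$ give $\|K^\star\|=\Theta(\rho^n)$. In the two-mass example, the redesign raises the largest gain entry from about $3$ to $1272$. To our knowledge, it has not been determined how much of this increase is necessary. The contributions of this paper are:

1. We compute the exact infimal gain that admits an SCQLF, with an explicit extremal design (Theorem 1).
2. We prove a converse to the circle criterion whose constant does not depend on the order. It shows that entrainment to periodic commands requires the same gain up to a factor $2\mathrm e$ (Theorem 2).
3. We compute the exact infimal gain for set-point regulation through a smooth filter (Theorem 3). For the quadratic-program (QP) filter, the same exponent $n-2$ is sharp for a bounded rebound from the constraint (Proposition 2).
4. We reduce the gain of the two-mass redesign ninetyfold, and prove an exponential lower bound for longer chains that holds for every tuning (Section VI).

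For $n\ge3$ equal slopes $\rho\to\infty$, the results give the following $\ell_1$ norms of the gain on the output and its derivatives.

| Requirement | Infimal gain |
|---|---|
| Filter inactive everywhere [3], [6] | $\sim\rho^n$ |
| SCQLF | $\sim\rho^{n-1}/n$ |
| Entrainment, QP filter | asymptotically between $\rho^{n-1}/(2\mathrm en)$ and $\rho^{n-1}/n$ |
| Regulation, smooth filter | $\sim\tan^2\!\big(\tfrac{\pi}{2n}\big)\,\rho^{n-2}$ |

The exact values come from extremal problems for rational functions with prescribed poles. When all slopes equal the evaluation point $\sigma$ introduced below, a Cayley transform turns these into the Fejér and Suffridge polynomial problems treated by Dmitrishin *et al.* [8] for delayed feedback. We allow arbitrary slopes, which the limit $\rho\to\infty$ requires. The idea of removing sign changes by moving zeros, used in Lemma 6, comes from [8]. Lemma 4 is a form of rational Szegő quadrature [9], and the square-root map in Proposition 3 is standard in gain-margin optimisation [10].

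## II. Preliminaries

### A. Notation

We write $D=\mathrm d/\mathrm dt$, $\xi_+=\max\{\xi,0\}$, and $p_M(s)=\det(sI-M)$. The Laplace transform of $z$ is $\hat z$, and $j$ is the imaginary unit.

### B. Safety Filters with a Command Input

Consider $\dot x=Ax+Bu$ with $x\in\mathbb R^n$, output $y=c^\top x$, and constraint $h_0:=y+d\ge0$. The assumptions of [3] hold throughout.

**Assumption 1.** The offset satisfies $d>0$.

**Assumption 2.** The output $y$ has relative degree $n$.

By [3, Lem. 5], $(y,\dot y,\dots,y^{(n-1)})$ are coordinates for the state, and $B=b\Lambda$ with $\Lambda=c^\top A^{n-1}B$. Only the scalar $\Lambda u$ acts on the plant, so we rename it $u$. The plant becomes $\dot x=Ax+bu$, or equivalently $p_A(D)y=u$.

Fix slopes $\alpha_1,\dots,\alpha_n>0$. Let $h_i=\dot h_{i-1}+\alpha_ih_{i-1}$ and $\mathcal C=\{x:h_0,\dots,h_{n-1}\ge0\}$, and set
$$\varphi(s)=\prod_{i=1}^n(s+\alpha_i),\qquad K^\star=c^\top\varphi(A).$$
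The barrier condition
$$\varphi(D)h_0=u+K^\star x+\varphi(0)d\ge0\tag{1}$$
makes $\mathcal C$ forward invariant [2].

The nominal input is $-Kx+\nu(t)$, where $\nu$ is a command. Put $v^\top=K^\star-K$. The nominal input violates (1) by the amount $\xi=-v^\top x-\nu-\varphi(0)d$.

**Definition 1.** A *filter* is a nondecreasing 1-Lipschitz function $\chi:\mathbb R\to\mathbb R$ for which $\chi(\xi)-\xi_+$ is nonnegative and bounded. It applies $u=-Kx+\nu+\chi(\xi)$. The filter is *smooth* if $\chi\in C^1$.

Every filter enforces (1). The QP filter of [3] is $\chi(\xi)=\xi_+$, for any QP weight. Smooth filters [11] include $\varepsilon\log(1+\mathrm e^{\xi/\varepsilon})$ and the quadratic rounding of $\xi_+$ on an arbitrarily short interval.

The nominal mode is $A_0=A-bK$, and the filtered mode is $\widetilde A=A_0-bv^\top$. By [3, Prop. 1], $p_{\widetilde A}=\varphi$. We write
$$p=p_{A_0},\qquad H=p/\varphi .$$
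Each monic real polynomial $p$ of degree $n$ arises from exactly one $K$. We call $K$ *stabilising* if $p$ is Hurwitz. The closed loop is
$$\dot x=A_0x+b\big(\nu+\chi(\xi)\big)=\widetilde Ax+b\big(\chi(\xi)-\xi-\varphi(0)d\big),\tag{2}$$
and its output satisfies
$$p(D)y=\nu+\chi(\xi),\qquad \varphi(D)(y+d)=\chi(\xi)-\xi .\tag{3}$$
The matrix determinant lemma gives
$$1+v^\top(sI-A_0)^{-1}b=\frac1{H(s)},\qquad p_{A_0-\theta bv^\top}=(1-\theta)p+\theta\varphi .\tag{4}$$

The command allows any periodic violation signal to be realised inside the safe set.

**Lemma 1.** *Let $\chi$ be a filter and let $\bar\xi$ be continuous and $T$-periodic. For some continuous $T$-periodic command, (2) has a $T$-periodic solution $\bar x$ in $\mathcal C$ along which $\xi=\bar\xi$. If $\bar\xi$ is constant, so are $\bar x$ and the command, and*
$$\nu=H(0)\big(\chi(\bar\xi)-\bar\xi\big)-\chi(\bar\xi)-p(0)d .\tag{5}$$

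*Proof.* Since $\widetilde A$ is Hurwitz, the second form of (2) with $\xi=\bar\xi$ has a unique $T$-periodic solution $\bar x$. Take $\nu=-\bar\xi-v^\top\bar x-\varphi(0)d$. A periodic $C^1$ function $f$ with $\dot f+\alpha f\ge0$ and $\alpha>0$ is nonnegative at its minimum. Applying this to $h_{n-1},\dots,h_0$ in turn gives $\bar x(t)\in\mathcal C$. Formula (5) follows from (3). ∎

### C. Frequency-Domain Criteria

**Lemma 2** ([3, Thm. 1]). *Suppose $p(-\alpha_i)\ne0$ for all $i$. There is $P\succ0$ with $A_0^\top P+PA_0\prec0$ and $\widetilde A^\top P+P\widetilde A\prec0$, that is, an SCQLF, if and only if $H$ is SSPR, that is, $\inf_\omega\operatorname{Re}H(j\omega)>0$.*

**Lemma 3** (Popov criterion [12, Sec. 7.1]). *Let $A_0$ be Hurwitz and $g(s)=v^\top(sI-A_0)^{-1}b$. Suppose that, for some $q\ge0$,*
$$\inf_\omega\operatorname{Re}\{1+(1+jq\omega)g(j\omega)\}>0 .$$
*Then the origin of $\dot z=A_0z-b\phi(v^\top z)$ is globally exponentially stable (GES) for every Lipschitz $\phi$ with $0\le w\phi(w)\le w^2$.*

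Lemma 3 needs no minimality assumption, because the strict Kalman–Yakubovich–Popov lemma [13] supplies the Lyapunov function $z^\top Pz+2q\int_0^{v^\top z}\phi$ without one.

### D. Gain Measure and Stability Requirements

Fix a reference rate $\sigma>0$. For a stabilising gain, define
$$\kappa(K):=p(\sigma)=\varphi(\sigma)H(\sigma).\tag{6}$$
To interpret this, write $Kx=\sum_{i<n}k_iy^{(i)}$ and $p_A(s)=\sum_{i\le n}a_is^i$. The coefficients $k_i+a_i$ of $p$ are positive. Hence $\kappa(K)$ differs from the weighted norm $\sum_i|k_i|\sigma^i$ by at most $\sum_i|a_i|\sigma^i$, which depends on neither $K$ nor the slopes. For a chain of integrators the difference is exactly $\sigma^n$.

**Definition 2.** A stabilising gain belongs to:

- $\mathcal K_{\rm Q}$ if $A_0$ and $\widetilde A$ admit an SCQLF;
- $\mathcal K_{\rm E}$ (*entrainment*) if, with the QP filter, every continuous periodic command gives a globally asymptotically stable solution of the same period;
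- $\mathcal K_{\rm R}(\chi)$ (*regulation*) if, with the filter $\chi$, every constant command gives a GES equilibrium.

Put $\alpha_0:=\sigma$. The results are expressed through the numbers $S$, $\Omega>0$ and $\gamma$ defined by
$$S=\sum_{i=0}^n\alpha_i,\qquad \sum_{i=0}^n\arctan\frac{\alpha_i}{\Omega}=\frac\pi2,\qquad \gamma=\frac{\sigma^2}{\sigma^2+\Omega^2}.\tag{7}$$
A stabilising gain has $p(s)\ge s^n$ for $s>0$. Therefore
$$H(s)\ge\prod_{i=1}^n\Big(1+\frac{\alpha_i}{s}\Big)^{-1},\qquad\text{and in particular}\qquad H(S)\ge\frac1{\mathrm e}.\tag{8}$$

## III. Minimum Gain for a Quadratic Certificate

This section expresses $H(\sigma)$ through finitely many values of the frequency response. The lower bound then follows from the signs of the weights.

### A. Interpolation Identities

Let $\mathcal V$ be the space of functions $q/\varphi$, where $q$ is a real polynomial of degree at most $n$. For $f\in\mathcal V$, define
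$$m_f(\omega):=\frac{\operatorname{Im}f(j\omega)}{\omega}=\frac{P_f(\omega^2)}{|\varphi(j\omega)|^2},$$
extended continuously to $\omega=0$. Here $P_f$ is a real polynomial of degree at most $n-1$. If $P_f\equiv0$, then $f(s)=f(-s)$, so $f$ has no poles and is constant.

Set $\psi(s)=\prod_{i=0}^n(s+\alpha_i)$ and $\psi^*(s)=\prod_{i=0}^n(s-\alpha_i)$, and define
$$E=\frac{\psi+\psi^*}2,\qquad F=\frac{\psi-\psi^*}2,\qquad \mu(\omega)=\Big(\sum_{i=0}^n\frac{\alpha_i}{\alpha_i^2+\omega^2}\Big)^{-1}.$$
Then $E$ is monic of degree $n+1$, and $F(s)=Ss^n+O(s^{n-2})$. Let $Z_E$ and $Z_F$ be the sets of real $\omega$ with $E(j\omega)=0$ and $F(j\omega)=0$, respectively.

**Lemma 4.** *All zeros of $E$ and $F$ are simple and lie on the imaginary axis. The extreme elements of $Z_E$ are $\pm\Omega$. Every $f\in\mathcal V$ satisfies*
$$f(\sigma)=\frac\sigma Sf(\infty)+\sum_{\omega\in Z_F}\frac{\sigma\,\mu(\omega)}{\sigma^2+\omega^2}\operatorname{Re}f(j\omega),\tag{9}$$
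$$f(\sigma)=f(0)+\sum_{\omega\in Z_E}\frac{\sigma^2}{\sigma^2+\omega^2}\,\mu(\omega)m_f(\omega),\tag{10}$$
$$f(\infty)=f(0)+\sum_{\omega\in Z_E}\mu(\omega)m_f(\omega).\tag{11}$$

*Proof.* Let $W$ be $E$ or $F$. At a zero of $W$ we have $|\psi|=|\psi^*|$, which happens only on the imaginary axis. At such a zero $j\omega$,
$$W'=\frac\psi2\Big(\frac{\psi'}\psi-\frac{(\psi^*)'}{\psi^*}\Big)=\frac{\psi(j\omega)}{\mu(\omega)}\ne0 .$$
For $\omega>0$,
$$E(j\omega)=j^{n+1}|\psi(j\omega)|\cos\Big(\sum_{i=0}^n\arctan\frac{\alpha_i}{\omega}\Big),$$
so the largest element of the symmetric set $Z_E$ is $\Omega$.

Let $f=q/\varphi$. The residue of $q/W$ at a zero $j\omega$ of $W$ is $\mu(\omega)f(j\omega)/(\sigma+j\omega)$. Also $W(\sigma)=\sigma\varphi(\sigma)$. Evaluating the partial fraction expansion of $q/W$ at $\sigma$ gives
$$\frac{f(\sigma)}\sigma=\frac qW(\infty)+\sum_{\omega\in Z_W}\frac{\mu(\omega)f(j\omega)}{\sigma^2+\omega^2}.\tag{12}$$
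Taking $W=F$ and real parts proves (9).

Next let $f_1=(f-f(0))/s=q_1/\varphi$. Then $\deg q_1\le n-1$ and $\operatorname{Re}f_1(j\omega)=m_f(\omega)$. Applying (12) to $f_1$ with $W=E$ proves (10). Finally, the residues of $(s+\sigma)q_1/E$ are $\mu(\omega)f_1(j\omega)$. Their sum is $\lim_{s\to\infty}sf_1(s)=f(\infty)-f(0)$, which proves (11). ∎

### B. The Extremal Design

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Then*
$$\inf_{K\in\mathcal K_{\rm Q}}\kappa(K)=\frac{\sigma}{S}\,\varphi(\sigma).$$
*The value is approached as $\varepsilon\downarrow0$ by the SSPR designs $p=(1-\varepsilon)p^\sharp+\varepsilon\varphi$, where*
$$p^\sharp(s)=\frac{s\,\varphi(s)}S+\frac{(\sigma-s)F(s)}{S^2}.$$

*Proof.* Existence of an SCQLF and the SSPR property are both open conditions on the coefficients of $p$. By Lemma 2 they agree on a dense set. The two sets of polynomials therefore have the same closure, and it suffices to minimise over SSPR designs.

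If $H$ is SSPR, then (9) and $H(\infty)=1$ give $H(\sigma)>\sigma/S$.

For the converse, the coefficient of $s^{n+1}$ in $p^\sharp$ is zero, and that of $s^n$ is $(S-\sigma)/S+\sigma/S=1$. Thus $p^\sharp$ is monic of degree $n$, with $p^\sharp(\sigma)=\sigma\varphi(\sigma)/S$. Moreover,
$$\operatorname{Re}\frac{p^\sharp(j\omega)}{\varphi(j\omega)}=\frac{\sigma^2+\omega^2}{2S^2}\Big(1-\operatorname{Re}\frac{\psi^*(j\omega)}{\psi(j\omega)}\Big)\ge0 .$$
Hence the stated designs satisfy $\operatorname{Re}H(j\omega)\ge\varepsilon$. ∎

**Remark 1.** Since $\kappa(K^\star)=\varphi(\sigma)$, the certificate of [3] permits an improvement on $K^\star$ by any factor below $S/\sigma$, and by no larger factor. The family $K(\lambda)=(1-\lambda)K^\star$ of [3, Cor. 1] gains only a bounded factor when $n\ge2$. Indeed, for $\alpha_i=\rho\bar\alpha_i$, the ratio $p_A/\varphi$ at $j\rho\omega$ tends to $\prod_ij\omega/(j\omega+\bar\alpha_i)$, whose real part is negative for some $\omega$. The SSPR condition on $1-\lambda+\lambda p_A/\varphi$ then bounds $1-\lambda$ below by a positive constant for all large $\rho$.

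## IV. Minimum Gain for Entrainment

The stability proofs in [3], [4] use an SCQLF to establish exponential convergence [14], which also gives entrainment. A nonquadratic certificate might provide entrainment at a much lower gain. This section shows that the possible saving is at most an absolute constant.

### A. A Converse to the Circle Criterion

A positive-real function satisfies $H(s)\le(s/\sigma)H(\sigma)$ for $s>\sigma$, by the Schwarz–Pick lemma. Stability under arbitrary switching implies the same inequality up to a factor two. Let $\mathcal S$ be the set of finite products of matrices $\mathrm e^{A_0t}$ and $\mathrm e^{\widetilde At}$ with $t\ge0$.

**Lemma 5.** *Let $K$ be stabilising, and suppose every matrix in $\mathcal S$ has spectral radius at most one. Then, for all real $s>\sigma>0$,*
$$H(s)\le\Big(\frac{2s}\sigma-1\Big)H(\sigma).\tag{13}$$

*Proof.* Let $\mathcal M$ be the closed convex hull of $\mathcal S\cup(-\mathcal S)$. It is closed under multiplication, and $|\operatorname{tr}X|\le n$ for all $X\in\mathcal M$.

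Put $R=(\sigma I-A_0)^{-1}$ and $\widetilde R=(sI-\widetilde A)^{-1}$. The matrix $\sigma R=\int_0^\infty\sigma\mathrm e^{-\sigma t}\mathrm e^{A_0t}\,\mathrm dt$ is an average of elements of $\mathcal S$, so it lies in $\mathcal M$. The same holds for $s\widetilde R$. Since $bv^\top=(sI-\widetilde A)-(\sigma I-A_0)-(s-\sigma)I$,
$$X:=\frac\sigma2Rbv^\top\widetilde R=\frac12(\sigma R)-\frac\sigma{2s}(s\widetilde R)-\frac{s-\sigma}{2s}(\sigma R)(s\widetilde R).$$
The absolute values of the three coefficients sum to one, so $X\in\mathcal M$.

The rank of $X$ is at most one. Hence $|\operatorname{tr}X|^k=|\operatorname{tr}X^k|\le n$ for every $k$, and so $|\operatorname{tr}X|\le1$.

By (4) and the Sherman–Morrison formula, $v^\top\widetilde R=H(s)\,v^\top(sI-A_0)^{-1}$. The resolvent identity now gives
$$\operatorname{tr}X=\frac\sigma2v^\top\widetilde RRb=\frac{\sigma}{2(s-\sigma)}\Big(\frac{H(s)}{H(\sigma)}-1\Big),$$
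and (13) follows. ∎

**Remark 2.** The factor two in (13) is sharp already for $n=2$. Take $b=(1,0)^\top$, $c=(0,1)^\top$ and
$$A_0=\begin{bmatrix}-\varepsilon&0\\1&-1\end{bmatrix},\qquad \widetilde A=\begin{bmatrix}-\varepsilon-k&-k\\1&-1\end{bmatrix}.$$
Both flows are nonexpansive in the maximum norm. Here $p=(s+\varepsilon)(s+1)$, and $\varphi=p+k(s+2)$ has negative real roots for $k>6$. As $k\to\infty$ and $\varepsilon\downarrow0$, the function $kH(s)/s$ tends to $(s+1)/(s+2)$, which doubles between $s=0$ and $s=\infty$.

### B. The Lower Bound

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Then*
$$\frac1{2\mathrm e}\,\frac\sigma S\,\varphi(\sigma)\le\inf_{K\in\mathcal K_{\rm E}}\kappa(K)\le\frac\sigma S\,\varphi(\sigma).$$

*Proof.* The difference $z$ of two solutions of (2) with the same command satisfies
$$\dot z=\big(A_0-\theta(t)bv^\top\big)z,\qquad \theta(t)\in[0,1],\tag{14}$$
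where $\theta$ is a difference quotient of $\chi$. An SCQLF therefore makes the period map a contraction, as in [14]. Thus $\mathcal K_{\rm Q}\subseteq\mathcal K_{\rm E}$, and Theorem 1 gives the upper bound.

Now let $K\in\mathcal K_{\rm E}$, and let $M\in\mathcal S$ correspond to a switching schedule of total duration $T>0$. Choose a continuous $T$-periodic $\bar\xi$ that vanishes only at the switching instants, is positive where the schedule uses $\widetilde A$, and is negative where it uses $A_0$. Take the command and the periodic solution $\bar x$ from Lemma 1. By entrainment, $\bar x$ is the only $T$-periodic solution, and it is Lyapunov stable.

For a nearby solution $\bar x+z$, equation (14) gives $\|z(t)\|\le C\|z(0)\|$ on $[0,T]$. We may take $\theta(t)$ to follow the schedule except where $|\bar\xi(t)|\le|v^\top z(t)|$. The measure of this exceptional set tends to zero with $z(0)$. Consequently,
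$$z(T)=Mz(0)+o(\|z(0)\|).$$
By the theorem on instability in the first approximation, $M$ has spectral radius at most one.

Lemma 5 therefore applies. Taking $s=S$ and using (8) gives $H(\sigma)\ge\sigma/(2\mathrm eS)$. ∎

The signal $\bar\xi$ can be scaled down freely. Below the lower bound, an unstable periodic solution in $\mathcal C$ therefore occurs for commands arbitrarily close to a constant.

## V. Minimum Gain for Set-Point Regulation

Restricting to constant commands saves one more power of the slopes. We first prove an inequality for Nyquist curves that do not cross the negative real axis. We then show that Popov designs approach equality.

### A. A Crossing Inequality

A *crossing* of $f\in\mathcal V$ is a frequency $\omega>0$ at which $m_f$ changes sign. There are at most $n-1$ crossings, and $f(j\omega)$ is real at each. Let $\mathcal V_+$ be the set of $f\in\mathcal V$ with $f(0)\ge0$, $f(\infty)\ge0$, and $f(j\omega)\ge0$ at every crossing.

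**Lemma 6.** *Every $f\in\mathcal V_+$ satisfies $L(f):=f(\sigma)-\gamma f(\infty)\ge0$.*

*Proof.* We first show that $f(\sigma)\ge0$, which is clear for constant $f$. Otherwise, the Nyquist curve of $f$ meets the real axis finitely often and never changes sides at a negative value. Its winding number about any negative number off the curve is therefore zero. By the argument principle, $f$ takes at most finitely many negative values in the open right half-plane. If $f(\sigma)<0$, it would take infinitely many near $\sigma$. Hence $f(\sigma)\ge0$, and
$$L(f)\ge0\quad\text{whenever }f\in\mathcal V_+\text{ and }f(\infty)=0.\tag{15}$$
We now use induction on the number of crossings.

*No crossings.* If $m_f\le0$, then (10) and (11) give $f(\sigma)\ge f(\infty)\ge\gamma f(\infty)$. If $m_f\ge0$, they give
$$L(f)=(1-\gamma)f(0)+\sum_{\omega\in Z_E}\Big(\frac{\sigma^2}{\sigma^2+\omega^2}-\gamma\Big)\mu(\omega)m_f(\omega)\ge0,$$
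because $|\omega|\le\Omega$ on $Z_E$.

*Induction step.* Choose a crossing $\omega_1$ at which $a:=f(j\omega_1)\ge0$ is smallest. Let $\omega_-<\omega_1<\omega_+$ be the neighbouring crossings, with $\omega_-=0$ or $\omega_+=\infty$ when a neighbour is absent. Define
$$f_t(s)=\frac{s^2+t}{s^2+\omega_1^2}\big(f(s)-a\big)+\frac{t\,a}{\omega_1^2}.$$
Since $f-a$ vanishes at $\pm j\omega_1$, we have $f_t\in\mathcal V$. The family is affine in $t$, equals $f$ at $t=\omega_1^2$, and satisfies
$$m_{f_t}(\omega)=\frac{\omega^2-t}{\omega^2-\omega_1^2}\,m_f(\omega),\qquad f_t(0)=\frac{t\,f(0)}{\omega_1^2},\qquad f_t(\infty)=f(\infty)-a+\frac{t\,a}{\omega_1^2}.$$

Let $t\in[\omega_-^2,\omega_+^2]$ be finite. A crossing of $f_t$ is either $\sqrt t$ or a crossing $\omega\ne\omega_1$ of $f$. At $\sqrt t$, the value of $f_t$ is $ta/\omega_1^2\ge0$. At any other crossing of $f$ it is also nonnegative, because $f(j\omega)\ge a$ and $(\omega^2-t)/(\omega^2-\omega_1^2)\ge0$. Thus $f_t\in\mathcal V_+$ provided $f_t(\infty)\ge0$, and this holds for all $t\ge\omega_1^2$. At a finite endpoint $t=\omega_\pm^2$, the function $f_t$ has fewer crossings than $f$.

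Let $t_-$ be the smallest $t\in[\omega_-^2,\omega_1^2]$ with $f_t(\infty)\ge0$. Either $t_-=\omega_-^2$ or $f_{t_-}(\infty)=0$. The induction hypothesis or (15), respectively, gives $L(f_{t_-})\ge0$.

If $\omega_+<\infty$, the induction hypothesis also gives $L(f_{\omega_+^2})\ge0$. Since $L(f_t)$ is affine in $t$, we obtain $L(f)\ge0$.

If $\omega_+=\infty$, consider instead
$$\tilde f:=\frac{\partial f_t}{\partial t}=\frac{f-a}{s^2+\omega_1^2}+\frac a{\omega_1^2}.$$
Its crossings are those of $f$ other than $\omega_1$. They all lie below $\omega_1$, so $\tilde f$ is nonnegative at each. Also $\tilde f(0)=f(0)/\omega_1^2\ge0$ and $\tilde f(\infty)=a/\omega_1^2\ge0$. The induction hypothesis gives $L(\tilde f)\ge0$, and hence
$$L(f)=L(f_{t_-})+(\omega_1^2-t_-)L(\tilde f)\ge0 .\qquad∎$$

### B. A Phase-Lead Test

The SSPR test confines the phase of $H$ to $(-\pi/2,\pi/2)$. For constant commands, the interval $(0,\pi)$ also suffices.

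**Proposition 1.** *Suppose Assumptions 1 and 2 hold, $H(0)>0$, and $\operatorname{Im}H(j\omega)>0$ for all $\omega>0$. Then $K\in\mathcal K_{\rm R}(\chi)$ for every filter $\chi$, including the QP filter, and the equilibria lie in $\mathcal C$.*

*Proof.* The Nyquist curve of $H$ avoids $(-\infty,0]$, so $p$ is Hurwitz by the argument principle.

The right-hand side of (5) is continuous in $\bar\xi$ and tends to $\mp\infty$ as $\bar\xi\to\pm\infty$. Every constant command therefore has an equilibrium $\bar x\in\mathcal C$. The error $z=x-\bar x$ obeys
$$\dot z=A_0z-b\phi(v^\top z),\qquad \phi(w)=\chi(\bar\xi)-\chi(\bar\xi-w),$$
and $0\le w\phi(w)\le w^2$.

By (4), the expression in Lemma 3 equals
$$\operatorname{Re}\frac1{H(j\omega)}+q\,\frac{\omega\operatorname{Im}H(j\omega)}{|H(j\omega)|^2}.$$
The first term is bounded below by a positive constant near $\omega=0$ and $\omega=\infty$. The coefficient of $q$ is nonnegative everywhere, and it has a positive minimum on the remaining compact range of frequencies. Lemma 3 therefore applies for large $q$. ∎

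### C. The Exact Value

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and let $\chi$ be any smooth filter. Then*
$$\inf_{K\in\mathcal K_{\rm R}(\chi)}\kappa(K)=\frac{\sigma^2}{\sigma^2+\Omega^2}\,\varphi(\sigma).$$
*The value is approached by gains that achieve regulation for all filters at once, including the QP filter.*

*Proof.* *Lower bound.* Since $\chi(\xi)-\xi_+$ is bounded, the continuous function $\chi'$ takes every value $\theta\in(0,1)$. By Lemma 1, each such $\theta$ gives a constant command and an equilibrium with Jacobian $A_0-\theta bv^\top$. If $K\in\mathcal K_{\rm R}(\chi)$, this equilibrium is exponentially stable, so the Jacobian is Hurwitz.

By (4), $(1-\theta)p+\theta\varphi$ is then Hurwitz for all $\theta\in[0,1)$. Hence $H$ omits $(-\infty,0]$ on the closed right half-plane. In particular $H\in\mathcal V_+$, and Lemma 6 gives $H(\sigma)\ge\gamma$.

*Upper bound.* The linear map $f\mapsto P_f$ is injective on the $n$-dimensional space $\{f\in\mathcal V:f(0)=0\}$. It therefore maps this space onto the polynomials of degree at most $n-1$. Choose $f$ with $f(0)=0$ and
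$$P_f(\omega^2)=\frac{|E(j\omega)|^2}{(\omega^2-\Omega^2)^2}.$$
By Lemma 4, the right-hand side is a polynomial of degree $n-1$ in $\omega^2$. It is nonnegative, positive at $\pm\Omega$, and zero on the rest of $Z_E$. Equations (10) and (11) give $f(\infty)>0$ and $f(\sigma)=\gamma f(\infty)$.

For $0<\varepsilon<1$, set
$$H(s)=(1-\varepsilon)\frac{f(s)}{f(\infty)}+\varepsilon\,\frac{s+\alpha_1/2}{s+\alpha_1}.$$
Then $p=\varphi H$ is a monic polynomial of degree $n$, and $H$ satisfies the hypotheses of Proposition 1. Finally, $H(\sigma)\to\gamma$ as $\varepsilon\downarrow0$. ∎

**Corollary 1.** *Fix the plant and $\sigma$, let $n\ge3$, and let $\alpha_i=\rho\bar\alpha_i$ for $i=1,\dots,n$. Put $\bar\Pi=\prod_{i=1}^n\bar\alpha_i$, and define $\bar\Omega$ by $\sum_{i=1}^n\arctan(\bar\alpha_i/\bar\Omega)=\pi/2$. For every smooth filter $\chi$, as $\rho\to\infty$,*
$$\inf_{\mathcal K_{\rm Q}}\kappa\sim\frac{\sigma\bar\Pi}{\sum_{i=1}^n\bar\alpha_i}\,\rho^{n-1},\qquad \inf_{\mathcal K_{\rm E}}\kappa=\Theta(\rho^{n-1}),\qquad \inf_{\mathcal K_{\rm R}(\chi)}\kappa\sim\frac{\sigma^2\bar\Pi}{\bar\Omega^2}\,\rho^{n-2}.$$
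*The same exponents hold for any fixed norm of $K$.*

*Proof.* We have $\varphi(\sigma)\sim\bar\Pi\rho^n$, and $\Omega/\rho\to\bar\Omega$ by (7). Apply Theorems 1–3, the comparison following (6), and equivalence of norms. ∎

For equal slopes $\bar\alpha_i=1$, we have $\bar\Omega=\cot(\pi/2n)$. Taking $\sigma=1$ gives the table in Section I.

### D. Rebound Under the QP Filter

The lower bound in Theorem 3 uses smoothness. For the QP filter with $\nu=0$, GES alone forces no growth of the gain. To see this, take $p=(s+\sigma)^n$ with $\sigma\le\min_{i\ge1}\alpha_i$. Then $1/H-1$ has a nonnegative impulse response. By (2) and (4), $\xi_+(t)\le|v^\top\mathrm e^{A_0t}x(0)|$, which gives GES.

Such a design has a large transient, and the exponent $n-2$ returns once the transient is limited.

**Proposition 2.** *Suppose Assumptions 1 and 2 hold and $n\ge3$. Use the QP filter with $\nu=0$. Let $\tau=\sum_{i=1}^n1/\alpha_i$ and $0<V\le d/\tau$. Start from $h_0=V\tau$ and $\dot h_0=-V$, with the derivatives of orders $2,\dots,n-1$ equal to zero. This state lies in $\mathcal C$, and the following hold.*

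1. *If $K$ is stabilising and the solution is bounded, then*
$$\sup_{t\ge0}h_0\ge\frac V\sigma\Big(\frac{\sigma^2\varphi(0)}{\mathrm e\,S^2\,\kappa(K)}-1\Big).$$
2. *If $\sigma<\min_{i\ge1}\alpha_i$ and $p=(s+\sigma)^2\prod_{i=1}^{n-2}(s+\alpha_i)$, then the origin is GES and $\sup_{t\ge0}h_0\le2d+V/\sigma$.*

*Proof.* Let $y_0=y$ and $y_i=h_i/(\alpha_1\cdots\alpha_i)-d$, so that $y_i=y_{i-1}+\dot y_{i-1}/\alpha_i$. For $i\le n-1$,
$$y_i(0)=V\Big(\tau-\sum_{k=1}^i\frac1{\alpha_k}\Big)-d\in[-d,0].$$
Hence the initial state lies in $\mathcal C$.

*1)* Let $\ell(t)=V\tau-d-Vt\le0$. Then $z=y-\ell$ has zero initial data. We have $p(D)\ell\le0$ and $\varphi(D)(\ell+d)=-\varphi(0)Vt$. Thus (3) gives
$$p(D)z\ge0,\qquad \varphi(D)z\ge\varphi(0)Vt .$$
The first inequality makes $p(s)\hat z(s)$ nonincreasing for $s>0$. Together with the second and (8), this yields
$$\kappa(K)\hat z(\sigma)\ge H(S)\varphi(S)\hat z(S)\ge\frac{\varphi(0)V}{\mathrm eS^2}.$$
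On the other hand, $z\le h_0+Vt$ gives $\sigma\hat z(\sigma)\le\sup h_0+V/\sigma$. The claim follows.

*2)* The phase of $H$ lies in $(0,\pi)$ for $\omega>0$, so Proposition 1 gives GES. Put $w=y_{n-2}\ge-d$ and $\Pi=\alpha_1\cdots\alpha_{n-2}$. By (3), $\Pi(D+\sigma)^2w=\xi_+$ and
$$\xi/\Pi=(2\sigma-\alpha_{n-1}-\alpha_n)\dot w+(\sigma^2-\alpha_{n-1}\alpha_n)(w+d)-\sigma^2d .$$
This is negative whenever $\dot w\ge0$. Hence $\dot w\,\xi_+\le0$, and $\dot w^2+\sigma^2w^2$ is nonincreasing. Since $\dot w(0)=-V$, we obtain $|w|\le d+V/\sigma$. Each $y_{i-1}$ is a first-order lag of $y_i$ starting in $[-d,0]$, so the same bound holds for $y$. ∎

For fixed $V$ and slopes $\rho\bar\alpha_i$, a rebound that stays bounded as $\rho\to\infty$ therefore requires a gain of order $\rho^{n-2}$, and this order suffices.

## VI. The Flexible Mass-Chain Example

### A. Two Masses

The example of [3, Sec. V] has $p_A=s^4+0.2s^2$ and $\varphi=(s+4)^4$. A physical gain $[K_1,K_2,K_3,K_4]$ on the positions and velocities gives
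$$p=s^4+K_4s^3+(K_2+0.2)s^2+0.1(K_3+K_4)s+0.1(K_1+K_2).$$
With $\sigma=1$, we find $S=17$, $E=s^5+112s^3+512s$, and $\Omega^2=56+8\sqrt{41}$.

| Design or bound | $\kappa$ |
|---|---|
| $K^\star$ from [3] | $625$ |
| Redesign $K(0.5)$ from [3] | $313.1$ |
| Infimum for an SCQLF | $625/17\approx36.8$ |
| Lower bound for entrainment | $\approx6.8$ |
| Infimum for regulation, smooth filter | $\approx5.8$ |
| Original LQR gain | $\approx3.7$ |

No gain with $\kappa$ as small as that of the LQR design can meet any of these three requirements.

A simple design of the optimal order of magnitude is
$$K=\begin{bmatrix}6.2&3.8&18&2\end{bmatrix},\qquad p=s^4+2s^3+4s^2+2s+1,\qquad\kappa=10 .$$
Direct multiplication gives $P_H(t)=14t(t^2-9t+24)+256$, which is positive for $t\ge0$. By Proposition 1, the loop has a GES equilibrium in $\mathcal C$ for every filter and every constant command. By Theorem 1, it has no SCQLF. The Euclidean norm of this gain is $19.5$, against $1772$ for $K(0.5)=[1232.1,\ 47.9,\ 1272,\ 8]$.

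### B. Longer Chains

Consider $N\ge2$ unit masses joined in a line by unit springs. The force acts on mass $N$, and the position of mass 1 is constrained, so $n=2N$. Let $|K|$ be the sum of the absolute values of the gains on the $N$ positions and $N$ velocities. A unit spring and damper attached to mass $N$ stabilise the chain with $|K|=2$. With a safety filter, the required gain is exponentially larger.

**Proposition 3.** *There is an absolute constant $c_0>0$ such that, for all $N\ge2$, all slopes, every smooth filter $\chi$, and every $K\in\mathcal K_{\rm Q}\cup\mathcal K_{\rm E}\cup\mathcal K_{\rm R}(\chi)$,*
$$1+|K|\ge c_0\,4^N/N^7 .$$
*For sufficiently small slopes, $K^\star$ lies in all three sets and $|K^\star|\le4^N$.*

*Proof.* We bound $|p(s_0)|$ from above and below at $s_0=2j+N^{-2}$.

The position of mass $k$ is $U_k(D)y$, where $U_0=U_1=1$ and $U_{k+1}=(2+s^2)U_k-U_{k-1}$. Hence
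$$p=U_{N+1}-U_N+\sum_{k=1}^N(K_k+sK_{N+k})U_k .$$
Write $2+s_0^2=-2+\delta$, where $|\delta|\le5N^{-2}$. The numbers $w_k=(-1)^kU_k(s_0)$ satisfy
$$w_k=1-2k-\delta\sum_{i=1}^{k-1}(k-i)w_i .$$
The discrete Grönwall inequality gives $|w_k|\le\mathrm e^5(2N+1)$ for $k\le N+1$. Thus $|p(s_0)|\le CN(1+|K|)$ for an absolute constant $C$.

For the lower bound, we claim that $H$ omits $(-\infty,0]$ on the open right half-plane. For $\mathcal K_{\rm R}(\chi)$ this was shown in the proof of Theorem 3. For $\mathcal K_{\rm E}\supseteq\mathcal K_{\rm Q}$, the Lie product formula expresses $\exp(A_0-\theta bv^\top)$, $\theta\in[0,1]$, as a limit of matrices in $\mathcal S$. By the proof of Theorem 2, its spectral radius is at most one, and (4) gives the claim.

It follows that $\operatorname{Re}\sqrt H$ is a positive harmonic function. For real $s\ge3$, Harnack's inequality gives
$$|H(s_0)|^{1/2}\ge\frac{s\operatorname{Re}s_0}{|s+s_0|^2}\,H(s)^{1/2}\ge\frac{H(s)^{1/2}}{4N^2s}.$$
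Label the slopes so that $\alpha_1\ge\alpha_2\ge\dots\ge\alpha_n$, which does not change $\varphi$. Put $\beta_i=\max\{2,\alpha_i\}$ and take $s=n\beta_2$. By (8), $H(s)\ge s/\big(\mathrm e(n+1)\beta_1\big)$. Also $|\varphi(s_0)|\ge2^{n-2}\beta_1\beta_2$. Therefore
$$|p(s_0)|\ge\frac{2^{n-2}}{16\,\mathrm e\,N^4\,n(n+1)} .$$
Comparing the two estimates proves the lower bound.

For $K=K^\star$ we have $v=0$, so (2) is a stable linear system driven by the command, and $K^\star$ lies in all three sets. As the slopes tend to zero, $K^\star\to c^\top A^{2N}$. Up to sign and zero entries, this is the first row of the $N$-th power of the path Laplacian. Its absolute sum is at most $2\cdot4^{N-1}$. ∎

## VII. Conclusions

For linear nominal feedback and one affine constraint of full relative degree $n\ge3$, the gain of order $\rho^n$ used in [3] can be reduced by exactly one power of $\rho$ while keeping a quadratic certificate. If entrainment is required, other certificates save at most a further factor $2\mathrm e$. Set-point regulation through a smooth filter allows exactly one more power, and the Popov criterion reaches the optimal constant. For flexible chains, no tuning avoids exponential growth of the gain with the length under these requirements.

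Two questions remain open. The factor $2\mathrm e$ in Theorem 2 is not claimed to be optimal. For the unrounded QP filter, the exponent $n-2$ is proved necessary for a bounded rebound, but not for set-point regulation alone.
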